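\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\hbeta{\hat\beta}
\def\df{\mathrm{df}}
\def\tr{\mathrm{tr}\,}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}

\title{Wavelets Match Trend Filtering on Every Graph\\
Exactly When the Order Is Zero or Odd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, wavelet thresholding and trend filtering attain the same minimax
rates. We determine when this equivalence extends to arbitrary graphs. On every
connected graph we construct an orthonormal basis, with a nearly linear time
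transform, in which soft-thresholding is minimax up to logarithmic factors over
the graph trend filtering classes of odd order. The same estimator adapts to the
Laplacian Sobolev classes in $\ell_p$, $1\le p\le2$. No assumption is made on
degrees, volume growth or eigenvectors. At every even order $k\ge2$, no such
basis exists in general: on certain graphs of maximum degree four, graph trend
filtering beats soft-thresholding in every orthonormal basis, and in every tight
frame, by a power of the number of nodes.
\end{abstract}

\section{Introduction}

Two methods dominate the theory of locally adaptive regression on the line:
wavelet thresholding \cite{dj94,dj98} and trend filtering \cite{tib14}. Over
total variation classes of any order, both attain the minimax rate. When Wang,
Sharpnack, Smola and Tibshirani \cite{wsst} introduced graph trend filtering
(GTF), they found a different picture. They compared GTF with soft-thresholding
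in three families of graph wavelets, and in their opening example, at order
$k=2$, GTF was clearly better than all three. Experiments cannot say whether
these wavelets were poorly designed, or whether GTF does something that no basis
can do. We settle this question in the minimax sense. The answer depends on the
parity of $k$.

\begin{enumerate}
\item {\bf Odd orders:} every connected graph has an orthonormal basis in which
soft-thresholding is minimax up to a power of $\log n$. One basis and one
threshold serve all radii and all odd orders up to a prescribed bound, as well as
the classes that underlie Laplacian smoothing. This is a Donoho--Johnstone
theorem for arbitrary graphs (Theorem~\ref{thm:upper} and
Corollary~\ref{cor:odd}). A permuted Haar basis handles $k=0$.

\item {\bf Fast transforms:} the basis can be built and applied in time nearly
linear in the number of edges (Theorem~\ref{thm:fast}).

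\item {\bf Even orders:} for $k=2,4,\ldots$, there are graphs of maximum degree
four on which every wavelet smoother has worst-case risk at least $n^{1/120}$
times that of GTF (Theorem~\ref{thm:even}).
\end{enumerate}

Section~\ref{sec:setup} defines the estimators and reviews earlier work.
Section~\ref{sec:construct} constructs the basis, Section~\ref{sec:comp} treats
computation, and Section~\ref{sec:bounds} gives the error bounds. Proofs are in
the Appendix. Throughout, $G=(V,E)$ is a simple connected graph with $n$ nodes and
$m$ edges. We write $\|X\|_{p\to p}$ for the $\ell_p$ operator norm, $e_v$ for a
standard basis vector, and $\Pi_0=\one\one^\top/n$. An integer $Q\ge2$, which
plays the role of the number of vanishing moments, is fixed. The symbols
$\lesssim$ and $\asymp$ hide constants that depend only on $Q$ and $k$, and $n$ is
assumed to exceed such a constant. (For bounded $n$, any basis is minimax up to a
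constant.)

\section{Wavelet Smoothing on Graphs}
\label{sec:setup}

\subsection{Review: Graph Trend Filtering}

We observe $y=\beta_0+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$ and $\sigma$
is known. Let $D$ be the oriented incidence matrix of $G$ and $L=D^\top D$ its
Laplacian. The GTF estimate of order $k$ \cite{wsst} minimizes
\[
\tfrac12\|y-\beta\|_2^2+\lambda\|\Delta^{(k+1)}\beta\|_1,
\qquad
\Delta^{(k+1)}=\begin{cases}L^{(k+1)/2}&k\text{ odd},\\
DL^{k/2}&k\text{ even}.\end{cases}
\]
We consider the GTF classes and the Sobolev classes
\[
\cT_k(C)=\{\beta:\|\Delta^{(k+1)}\beta\|_1\le C\},\qquad
\cS_{q,p}(C)=\{\beta:\|L^q\beta\|_p\le C\}.
\]
For odd $k$ we have $\cT_k=\cS_{(k+1)/2,1}$. For any $k$, the class
$\cS_{(k+1)/2,2}$ is the one associated with Laplacian smoothing of order $k$.
The worst-case and minimax risks over a class $\cK$ are
\[
\cR(\hbeta;\cK)=\sup_{\beta_0\in\cK}\frac1n\E\|\hbeta-\beta_0\|_2^2,
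\qquad \cR(\cK)=\inf_{\hbeta}\cR(\hbeta;\cK).
\]

\subsection{Bases and Frames}

A finite family $\{w_l\}$ is a Parseval frame if $\sum_lw_lw_l^\top=I$. The
columns of an orthogonal matrix $W$ are an example. Given thresholds
$\lambda_l\ge0$, the wavelet smoother is
\begin{equation}\label{eq:smoother}
\hbeta=\sum_l\mathrm{sign}(w_l^\top y)\,(|w_l^\top y|-\lambda_l)_+\,w_l .
\end{equation}
For an orthonormal basis and a common threshold, this is the estimator called
wavelet smoothing in \cite{wsst}. All our upper bounds use the universal
thresholds $\lambda_l=\sigma\|w_l\|_2\sqrt{2\log n}$, for which
\begin{equation}\label{eq:oracle}
\E\|\hbeta-\beta_0\|_2^2\le(2\log n+1)\Big(\sigma^2+
\sum_l\min\big\{\sigma^2\|w_l\|_2^2,\,(w_l^\top\beta_0)^2\big\}\Big).
\end{equation}
See \cite{dj94} for bases and \cite[Theorem 3]{gbl} for Parseval frames.

\subsection{Odd versus Even Orders}

At odd order the penalty operator is a power of $L$, so the class is governed by
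diffusion on $G$. At order zero it is governed by cuts. At even order $k\ge2$ it
depends on both. On a grid the two geometries agree, but in general they can be
set independently: $h$ parallel paths of length $h$ conduct like one edge, yet
cutting them costs $h$. We will see that each geometry alone admits a good basis,
while their composition can encode a dictionary that is sparse in no basis.

\subsection{Related Work}

Graph wavelets have been built from diffusions \cite{cm}, hierarchical partitions
\cite{gnc}, spanning trees \cite{sks}, random forests \cite{acgm} and spectral
filters \cite{hvg,gbl}. The frame in Section~\ref{sec:frame} is of the last kind.
The closest statistical result is the oracle inequality \eqref{eq:oracle} of
G\"obel, Blanchard and von Luxburg \cite{gbl}. It holds on any graph, but does not
say whether the oracle is good. Localized frames and orthonormal wavelets that
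characterize function spaces are known under doubling conditions, with or without
heat kernel bounds \cite{ckp,ah}. The recent graph construction in \cite{gtg} also
uses volume growth and heat kernel assumptions. Yoo and Owhadi \cite{yo} prove
near-minimaxity for operator adapted wavelets, when the image of the signal under
the operator is bounded.

Minimax rates for total variation and trend filtering classes are known on grids
\cite{hr,swt,swst,swht}, and on bounded degree trees for $k=0$ \cite{dfs}. For
$\ell_2$ Sobolev classes they are known under a growth condition on the
eigenvalues \cite{kvz}. Sadhanala, Wang and Tibshirani \cite{swt} raise both the
problem of general graphs and the comparison with wavelets. We know of no earlier
proof that thresholding is nearly minimax on all graphs at any order $k\ge1$, and
of no lower bound that separates GTF from all bases. Techniques that we borrow are
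credited where they appear.

\section{Construction and Basic Properties}
\label{sec:construct}

We start from a redundant frame, discard most of its coarse elements, and complete
the survivors to an orthonormal basis. The difficulty is that the last two steps
must be stable in $\ell_1$, on a graph with no geometric regularity.

\subsection{A Heat Kernel Frame}
\label{sec:frame}

The matrices
\[
P_t=e^{-tL},\qquad R_t=(I+tL)^{-1},\qquad K_t=R_tP_t
\]
are symmetric and stochastic. Write $d_t(v)=P_t(v,v)\in[1/n,1]$ for the return
probabilities. Let $g(x)=c_Qx^Q(1+x)^{-2Q-1}e^{-x}$, scaled so that
$\int_0^\infty g(x)^2\,dx/x=1$, and put
\[
\Psi_t=g(tL)=\Gamma_tK_t,\qquad\Gamma_t=c_Q(I-R_t)^QR_t^Q .
\]
The spectral theorem gives $I=\Pi_0+\int_0^\infty\Psi_t^2\,dt/t$.

\begin{lemma}\label{lem:filters}
For $t>0$, $0\le q\le Q$, $1\le p\le2$ and $\eta>0$,
\[
\|\Gamma_t\beta\|_p\lesssim t^q\|L^q\beta\|_p,\qquad
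\|L^q\Gamma_t\beta\|_p\lesssim t^{-q}\|\beta\|_p,\qquad
\Big\|\eta\Psi_t^2-\int_t^{te^\eta}\Psi_s^2\,\frac{ds}s\Big\|_{p\to p}
\lesssim\eta^2 .
\]
\end{lemma}

From now on $\eta=c_1/\log n$, for a small constant $c_1=c_1(Q)$. Let $t$ range
over the integer powers of $e^\eta$ in $[n^{-4},n^4]$, and set
$F_0=\Pi_0+\eta\sum_t\Psi_t^2$. The {\it heat kernel frame} consists of
$\one/\sqrt n$ and the vectors $\sqrt\eta\,F_0^{-1/2}\Psi_te_v$, $v\in V$. It is a
Parseval frame by construction.

\subsection{Decimation}

Keep each node $u$ independently with probability $\pi_u$. Let $S$ be the diagonal
matrix with $S_{uu}=1/\pi_u$ if $u$ is kept, and $S_{uu}=0$ otherwise. Leverage
score sampling \cite{ss} controls $K_t(S-I)K_t$ in the spectral norm. The next
lemma controls it in $\ell_1$.

\begin{lemma}\label{lem:sample}
There is an absolute constant $c_0\ge1$ with the following property. Let
$0<\eta\le1/\log n$, $\Lambda=c_0\eta^{-3}$ and $0<s\le\eta t/(c_0\log n)$. If
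$\pi_u\ge\min\{1,\Lambda\max_zP_s(z,u)\}$ for all $u$, then with probability at
least $1-n^{-2}$,
\[
\|K_t(S-I)K_t\|_{1\to1}\le\eta .
\]
\end{lemma}

The proof replaces heat kernel estimates by an entropy argument, in the spirit of
\cite{bdky}. The endpoint of a random walk carries at most $\log n$ nats of
information, so it says little about a typical short stretch of the path. The
required sampling rates are controlled by return probabilities.

\begin{lemma}\label{lem:major}
Let $h=\lceil\log_2n\rceil$. For all $r>0$ and $u\in V$,
$\;\max_zP_{hr}(z,u)\le2\sum_{i=0}^{h-1}(P_r^id_r)(u)$.
\end{lemma}

\subsection{Completion to an Orthonormal Basis}

Gram--Schmidt orthogonalization gives no useful control in $\ell_1$. We instead
use a single block reflection, of the form studied in \cite{sb}, which moves the
coarse coefficients onto a small reserved set of nodes. Given weights
$\omega_i\ge1$, write $\|x\|_\omega=\sum_i\omega_i|x_i|$.

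\begin{lemma}\label{lem:complete}
Let $A\in\R^{n\times N}$ and $\kappa\ge2$. Suppose that $\|A\|_{2\to2}\le1$, that
$1\le N\le10^{-13}n/(\kappa^{18}\log^2n)$, and that for all $x$ and $f$,
\[
\|Ax\|_1\le\kappa\|x\|_\omega,\quad
\|A^\top f\|_\omega\le\kappa\|f\|_1,\quad
\|(I+AA^\top)^{-1}\|_{1\to1}\le\kappa,\quad
\sum_i\omega_i^2\le\kappa n .
\]
Then there are an orthogonal matrix $W\in\R^{n\times n}$ and a matrix $T$, with
$\|T\|_{p\to p}\lesssim\kappa^9$ for $1\le p\le2$, such that
\begin{equation}\label{eq:split}
W^\top\beta=\begin{pmatrix}A^\top\beta\\0\end{pmatrix}+T(I-AA^\top)\beta
\qquad\text{for all }\beta .
\end{equation}
\end{lemma}

\subsection{The Basis}
\label{sec:basis}

With $\eta$, $\Lambda$ and $h$ as above, set
\[
\delta=\frac{\eta}{c_0h\log n}\asymp\log^{-3}n,\quad
\Lambda'=4h\Lambda\asymp\log^4n,\quad
J=\Big\lceil\frac{5\log n}\eta\Big\rceil\asymp\log^2n,\quad
\Theta=\log^{45}n .
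\]
\begin{enumerate}
\item {\bf Scales.} Choose $r_1$ with $\tr P_{r_1}\le n/\Theta\le2\,\tr P_{r_1/2}$.
Put $r_j=r_1e^{\eta(j-1)}$ and $t_j=r_j/\delta$.

\item {\bf Sampling.} For $j=1,\ldots,J$, let
$\bar d_j=h^{-1}\sum_{i<h}P_{r_j}^id_{r_j}$, and choose any $\pi_{ju}$ between
$\min\{1,\Lambda'\bar d_j(u)/2\}$ and $\min\{1,\Lambda'\bar d_j(u)\}$. Sample a set
$V_j\subseteq V$ with these probabilities.

\item {\bf Coarse wavelets.} Let $A_0$ have the column $\one/\sqrt n$, with weight
$\omega=\sqrt n$, and the columns $\sqrt{\eta/\pi_{ju}}\,\Psi_{t_j}e_u$ for
$u\in V_j$, with weights $\omega_{ju}=\pi_{ju}^{-1/2}$.

\item {\bf Normalization.} With $\tau=t_1/c_2$ for a small constant $c_2=c_2(Q)$,
put
\[
H=\int_0^{t_1}\Psi_t^2\,\frac{dt}t,\quad F=H+A_0A_0^\top,\quad
\chi=I-(I-R_\tau)^Q,\quad A=\chi F^{-1/2}A_0 .
\]
\end{enumerate}

For $a\ge0$, define
\[
\df_t(a)=\sum_{v:\,d_t(v)>a}d_t(v).
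\]
This is the part of the degrees of freedom of the linear smoother $P_t$ that is
spent on nodes of leverage above $a$.

\begin{lemma}\label{lem:A}
With probability at least $1-1/n$, the following hold for all $1/Q\le q\le Q$,
$1\le p\le2$, $j\le J$, $a\ge0$ and $\beta\in\R^n$.
\begin{enumerate}
\item[(a)] $\|(I-AA^\top)\beta\|_p\lesssim t_1^q\|L^q\beta\|_p$.
\item[(b)] $\sum_{u\in V_j}\pi_{ju}^{p/2-1}|(A^\top\beta)_{ju}|^p
\lesssim(t_j^q\|L^q\beta\|_p)^p$.
\item[(c)] $|\{u\in V_j:\pi_{ju}>2\Lambda'a\}|\lesssim\Lambda'\df_{r_j}(a)+\log n$.
\item[(d)] The hypotheses of Lemma~\ref{lem:complete} hold with
$\kappa\asymp\log^2n$.
\end{enumerate}
\end{lemma}

We fix such an $A$, and call the resulting $W$ the {\it heat kernel basis}. It is
built from $G$ and $Q$ alone.

\section{Computation}
\label{sec:comp}

The construction needs no eigendecomposition. It uses only resolvents and
exponentials of $L$, together with power series that converge geometrically.

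\begin{theorem}\label{thm:fast}
Fix $c>0$. With probability $1-O(1/n)$, a randomized algorithm builds an implicit
representation of a heat kernel basis $W$ in $m(\log n)^{O(1)}$ arithmetic
operations. Within the same bounds, it computes $Wy$ or $W^\top y$ to $\ell_2$
error $n^{-c}\|y\|_2$. The same holds for the heat kernel frame.
\end{theorem}

\section{Estimation Error Bounds}
\label{sec:bounds}

\subsection{A Lower Bound from Return Probabilities}

For $1/Q\le q\le Q$ and $1\le p\le2$, define
\[
\cM=\cM_{q,p}(C)=1+\sup_{t,a>0}\,
\min\big\{\df_t(a),\ (Ct^q/\sigma)^p\,a^{1-p/2}\big\}.
\]

\begin{theorem}\label{thm:lower}
On every connected graph, for all $C,\sigma>0$,
\[
\cR(\cS_{q,p}(C))\gtrsim(\log n)^{-qp}\,\frac{\sigma^2\cM}n .
\]
\end{theorem}

\subsection{Odd Orders and Sobolev Classes}

\begin{theorem}\label{thm:upper}
Let $\hbeta^{\rm frame}$ and $\hbeta^{\rm basis}$ be the smoothers
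\eqref{eq:smoother} in the heat kernel frame and basis, with universal thresholds.
On every connected graph, simultaneously for all $1/Q\le q\le Q$, $1\le p\le2$ and
$C,\sigma>0$,
\[
\cR(\hbeta^{\rm frame};\cS_{q,p}(C))\lesssim(\log n)^2\,\frac{\sigma^2\cM}n,
\qquad
\cR(\hbeta^{\rm basis};\cS_{q,p}(C))\lesssim(\log n)^{46+6q}\,\frac{\sigma^2\cM}n .
\]
\end{theorem}

Thus $\sigma^2\cM/n$ is the minimax rate up to logarithms, and both estimators
attain it without knowing $q$, $p$ or $C$. No incoherence or entropy condition of
the kind used in \cite{wsst} is needed. Taking $p=1$ and $q=(k+1)/2$ gives the
following.

\begin{corollary}\label{cor:odd}
On every connected graph, for every odd $k\le2Q-1$ and all $C,\sigma>0$,
\[
\frac{\cR(\hbeta^{\rm frame};\cT_k(C))}{\cR(\cT_k(C))}\lesssim(\log n)^{(k+5)/2},
\qquad
\frac{\cR(\hbeta^{\rm basis};\cT_k(C))}{\cR(\cT_k(C))}\lesssim(\log n)^{50+4k}.
\]
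In particular, no tuning of GTF improves on their worst-case risks by more than
these factors.
\end{corollary}

As a check, on a chain $d_t(v)\asymp t^{-1/2}$ for $1\le t\le n^2$. With
$\sigma=1$, balancing $nt^{-1/2}$ against $Ct^{(k+1)/2-1/4}$ gives the familiar
rate $n^{-(2k+2)/(2k+3)}(n^kC)^{2/(2k+3)}$.

\subsection{Order Zero}

The case $k=0$ is a short consequence of R\"acke's hierarchical decomposition
\cite{racke,rst}. We include it to complete the classification.

\begin{lemma}\label{lem:zero}
The nodes of any connected graph can be ordered so that the smoother in the
ordinary Haar basis has $\cR(\hbeta;\cT_0(C))\lesssim(\log n)^7\,\cR(\cT_0(C))$
for all $C,\sigma>0$.
\end{lemma}

\subsection{Even Orders}

We prove the lower bound for a wider family of methods. Call $\hbeta$ a {\it wavelet
shrinkage estimator} if it is of one of two types:
\begin{enumerate}
\item[(i)] $\hbeta=W\hat\theta$, where $W$ is any orthogonal matrix and
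$\hat\theta_l\cdot(W^\top y)_l\ge0$ for every $l$;
\item[(ii)] $\hbeta$ is given by \eqref{eq:smoother}, for any Parseval frame and
any thresholds.
\end{enumerate}
The matrix in (i), and the frame and thresholds in (ii), may depend on $G$, $k$,
$C$ and $\sigma$, but not on $y$. In (i), $\hat\theta$ may depend on all of the
data. This covers hard, soft and block thresholding under any tuning rule.

\begin{theorem}\label{thm:even}
There is a sequence of connected graphs of maximum degree four, with $n\to\infty$,
and there are integers $d\asymp n^{1/58}$, with the following property. For every
even $k\ge2$ and $\sigma>0$, there are $C$ and $\lambda$ such that GTF of order
$k$ satisfies
\[
\cR(\hbeta^{\rm GTF};\cT_k(C))\lesssim\frac{\sigma^2\sqrt{d\log n}}n,
\]
whereas every wavelet shrinkage estimator satisfies
\[
\cR(\hbeta;\cT_k(C))\gtrsim\frac{\sigma^2d}n .
\]
The ratio of the two risks exceeds $n^{1/120}$ for large $n$.
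\end{theorem}

On these graphs, $\cT_k(C)$ contains about $d^2$ signals that lie near a
$d$-dimensional subspace and have four-wise independent coordinates there. Such
signals cannot all be sparse in one basis. The argument for this last step is a
fourth-moment form of Donoho's hypercube argument \cite{don93}. Unlike a full
hypercube, however, the family is small, and GTF estimates it easily.

\section{Discussion}

Corollary~\ref{cor:odd}, Lemma~\ref{lem:zero} and Theorem~\ref{thm:even} show that
some wavelet smoother is minimax up to logarithms over $\cT_k$ on every graph if
and only if $k$ is zero or odd. At the remaining orders, penalizing graph
differences has an advantage that no design of wavelets can remove.

The results have three limitations. They compare worst-case risks, and do not
preclude an advantage for GTF at particular signals. The exponents have not been
optimized, and the logarithmic factor for the basis is far too large to be of
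practical use; the frame, which loses $\log^3n$ at $k=1$, is the natural
estimator to try. Finally, we control the coefficients of smooth signals in the
basis $W$, but do not claim that its elements are supported near single nodes.

\appendix
\section{Proofs of Theoretical Results}

By scaling we take $\sigma=1$. We use that the nonzero eigenvalues of $L$ lie in
$[n^{-2},n]$. We also use Chernoff's bound in the form $\P(X\ge x)\le2^{-x}$ for
$x\ge6\,\E X$, where $X$ is a sum of independent variables in $[0,1]$.

\subsection{Proof of Lemma \ref{lem:filters}}

For $\alpha>0$, $R_t^\alpha$ is a gamma mixture of heat kernels, so it contracts
every $\ell_p$ norm. The binomial series gives
$\|(I-R_t)^\alpha\|_{p\to p}\le2^{\alpha+1}$. Since $I-R_t=tLR_t$,
\[
\Gamma_t=c_Q(I-R_t)^{Q-q}R_t^{Q+q}(tL)^q,\qquad
(tL)^q\Gamma_t=c_Q(I-R_t)^{Q+q}R_t^{Q-q}.
\]
These prove the first two bounds. The third holds because $\Psi_t$ and
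\[
t\,\partial_t\Psi_t=Q\Psi_t-(2Q+1)(I-R_t)\Psi_t-\Gamma_t(I-R_t)P_t
\]
have bounded $\ell_p$ operator norms.

We record one more fact. If $\varphi$ is a rational function with no pole in
$\{\mathrm{Re}\,x\ge0\}\cup\{\infty\}$, then
\begin{equation}\label{eq:rational}
\|\varphi(tL)\|_{1\to1}\le c_\varphi\qquad\text{for all $t>0$ and all graphs}.
\end{equation}
Indeed, by partial fractions $\varphi$ is a constant plus the Laplace transform of
an integrable function, and heat kernels are contractions.

\subsection{Proof of Lemma \ref{lem:sample}}

Write $S_u=S_{uu}$. We have $K_t(S-I)K_t=P_t\,[R_t(S-I)R_tP_s]\,P_{t-s}$. It
therefore suffices to show that, for each node $x$, the variable
$\xi=\|R_t(S-I)R_tP_se_x\|_1$ exceeds $\eta$ with probability at most $n^{-3}$.

\smallskip\noindent{\bf The mean.}
Let $a,b$ be independent exponential times with mean $t$. Since $R_t=\E P_a$,
convexity gives $\xi\le\E_{a,b}\|P_b(S-I)P_{a+s}e_x\|_1$. Fix $a$ and $b$. Let
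$(X_r)$ be the walk with transition matrices $P_r$, started at $x$ and independent
of $S$. Put $Z=X_a$, $U=X_{a+s}$ and $Y=X_{a+s+b}$, and let $p(u\mid\cdot)$ denote
conditional probabilities of $U=u$. Then
\[
\|P_b(S-I)P_{a+s}e_x\|_1=\E_Y\Big|\sum_u(S_u-1)\,p(u\mid Y)\Big|.
\]
Terms with $\pi_u=1$ vanish. The terms with $p(u\mid Y)\le\Lambda^{-2/3}\pi_u$ are
centered and have total variance at most $\Lambda^{-2/3}$. For the rest, use
$\E|S_u-1|\le2$. If $\pi_U<1$, then $\pi_U\ge\Lambda P_s(Z,U)=\Lambda p(U\mid Z)$.
Hence
\[
\E_S\|P_b(S-I)P_{a+s}e_x\|_1\le\Lambda^{-1/3}
+2\,\P\big(\varrho_1\varrho_2>\Lambda^{1/3}\big),\quad
\varrho_1=\frac{p(U\mid Y)}{p(U\mid Z,Y)},\quad
\varrho_2=\frac{p(U\mid Z,Y)}{p(U\mid Z)}.
\]
Conditioning on $(Z,Y)$ shows that $\E\varrho_1\le1$ and $\E\varrho_2^{-1}\le1$.
So $\P(\varrho_1>\Lambda^{1/3}/e)\le e\Lambda^{-1/3}$. The function
$\log\varrho-1+1/\varrho$ is nonnegative, and is at least $1/e$ for $\varrho\ge e$.
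So $\P(\varrho_2>e)\le e\,\E\log\varrho_2=e\,I(U;Y\mid Z)$, where
$I(U;Y\mid Z)$ is the conditional mutual information. Altogether,
\[
\E\xi\le7\Lambda^{-1/3}+6\,\E_{a,b}\,I(U;Y\mid Z).
\]
Let $w=a+b$, and let $\phi_w(r)\in[0,\log n]$ be the conditional entropy of
$X_{w+s}$ given $X_r$. By the Markov property,
$I(U;Y\mid Z)=\phi_w(a)-\phi_w(a+s)$. The pair $(a,w)$ has density
$t^{-2}e^{-w/t}$ on $0\le a\le w$, and
\[
\int_0^w[\phi_w(a)-\phi_w(a+s)]\,da=\int_0^s\phi_w-\int_w^{w+s}\phi_w\le s\log n .
\]
Thus $\E\xi\le7\Lambda^{-1/3}+6(s/t)\log n\le\eta/2$, if $c_0$ is large.

\smallskip\noindent{\bf Concentration.}
The probability vector $\mu=R_tP_se_x$ satisfies $\mu_u\le\max_zP_s(z,u)$. If
$\pi_u<1$, changing the decision at $u$ changes $\xi$ by at most
$\mu_u/\pi_u\le1/\Lambda$. The Doob martingale of $\xi$ therefore has increments
at most $1/\Lambda$, and total conditional variance at most
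$\sum_{u:\pi_u<1}\mu_u^2/\pi_u\le1/\Lambda$. Bernstein's inequality for
martingales gives $\P(\xi>\E\xi+\eta/2)\le\exp(-\Lambda\eta^2/10)\le n^{-3}$.

\subsection{Proof of Lemma \ref{lem:major}}

Expand $P_r^h(z,u)$ as a sum over sequences $z=x_0,\ldots,x_h=u$. Since $d_r$ takes
values in $[1/n,1]$, each sequence has an index $i$ with
$d_r(x_i)\ge d_r(x_{i-1})/4$. As $P_r$ is positive semidefinite, this index has
$P_r(x_{i-1},x_i)\le\sqrt{d_r(x_{i-1})d_r(x_i)}\le2d_r(x_i)$. Summing over the
possible indices,
\[
P_r^h(z,u)\le\sum_{i=1}^h\sum_{v,v'}P_r^{i-1}(z,v)\,2d_r(v')\,P_r^{h-i}(v',u)
=2\sum_{i=0}^{h-1}(P_r^id_r)(u).
\]

\subsection{Proof of Lemma \ref{lem:complete}}

{\bf Reserved nodes.}
Put $\rho=10^{-6}\kappa^{-9}$ and $b_i(v)=|A_{vi}|/(\kappa\omega_i)$. Then
$\sum_vb_i(v)\le1$, so $\sum_{v,i}b_i(v)^2\le N\le\rho^2n/(8\log^2n)$. At least
$n/2$ nodes therefore have $(\sum_ib_i(v)^2)^{1/2}\le\rho/(2\log n)$. Take any set
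of at least $n/2$ nodes on which this row norm is at most $\rho/\log n$, and place
each of them in $\Omega$ independently with probability $8\rho$. By Chernoff
bounds, with probability at least $1-1/n$,
\[
|\Omega|\ge2\rho n,\qquad\sum_{v\in\Omega}b_i(v)\le48\rho\quad\text{for all }i.
\]
The integers $n_i=\lceil\rho\omega_i^2/\kappa\rceil$ satisfy $n_i\le\omega_i^2$ and
$\sum_in_i\le\rho n+N\le2\rho n$. Choose disjoint sets $\Omega_i\subseteq\Omega$ of
sizes $n_i$, and let $B$ have columns $\one_{\Omega_i}/\sqrt{n_i}$. Then
\[
B^\top B=I,\qquad\|Bx\|_1\le\|x\|_\omega,\qquad
\|B^\top f\|_\omega\le\sqrt{\kappa/\rho}\,\sum_{v\in\Omega}|f_v|.
\]
It follows that
$\|B^\top A\|_{\omega\to\omega}\le48\kappa^{3/2}\rho^{1/2}\le1/(16\kappa^3)$ and
$\|A^\top B\|_{\omega\to\omega}\le\kappa$. A spectral radius is bounded by any
operator norm. Applying this to $(A^\top B)(B^\top A)$ gives
$\|B^\top A\|_{2\to2}\le1/4$.

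\smallskip\noindent{\bf The reflection.}
Let $Z=A-B$ and $M=\frac12(I+A^\top A)-B^\top A$. Then $\|I-M\|_{2\to2}\le3/4$, so
$\|M^{-1}\|_{2\to2}\le4$. The matrix
$(I+A^\top A)^{-1}=I-A^\top(I+AA^\top)^{-1}A$ has $\omega$-norm at most
$2\kappa^3$, so a Neumann series gives $\|M^{-1}\|_{\omega\to\omega}\le8\kappa^3$.
Define
\[
U=I-ZM^{-1}Z^\top .
\]
The identity $Z^\top Z=M+M^\top$ shows that $U^\top U=I$. The identity
$Z^\top A=M-\frac12(I-A^\top A)$ shows that
$UA=B+\frac12ZM^{-1}(I-A^\top A)$. Writing
$\beta=AA^\top\beta+(I-AA^\top)\beta$, we obtain
\[
U\beta=BA^\top\beta+T_0(I-AA^\top)\beta,\qquad T_0=U+\tfrac12ZM^{-1}A^\top .
\]
We have $\|T_0\|_{2\to2}\le5$. Since $\|Z\|_{\omega\to1}\le2\kappa$ and
$\|Z^\top\|_{1\to\omega}\lesssim\kappa^5$, we also have
$\|T_0\|_{1\to1}\lesssim\kappa^9$.

Finally, build a Haar basis on each $\Omega_i$ by repeated balanced bisection. A
Haar vector on a set of size $s$ has entries at most $\sqrt{2/s}$ in magnitude,
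and the sets containing a given node shrink geometrically. So the Haar transform
has $\ell_1$ operator norm $O(1)$. Let $O$ apply these transforms and fix all
other coordinates, with its rows ordered so that $OB=\binom{I}{0}$. Take
$W^\top=OU$ and $T=OT_0$. The Riesz--Thorin theorem gives the bound for $1<p<2$.

\subsection{Proof of Lemma \ref{lem:A}}

Let $S_j$ be the sampling matrix of $V_j$. By Lemma~\ref{lem:major},
Lemma~\ref{lem:sample} applies with $t=t_j$ and $s=hr_j$. We work on the event
that its conclusion holds for all $j$. By symmetry and interpolation, the
conclusion holds in every $\ell_p$. Multiplying by $\one^\top$ on the left gives
$\sum_u(S_j)_{uu}K_{t_j}(u,x)\le2$ for every $x$. By Jensen's inequality,
\begin{equation}\label{eq:mz}
\sum_{u\in V_j}\pi_{ju}^{-1}|(K_{t_j}f)_u|^p\le2\|f\|_p^p\qquad\text{for all }f.
\end{equation}

\noindent{\bf The frame operator.} We have
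\[
F-I=\eta\sum_j\Gamma_{t_j}K_{t_j}(S_j-I)K_{t_j}\Gamma_{t_j}
+\Big(\eta\sum_j\Psi_{t_j}^2-\int_{t_1}^\infty\Psi_t^2\,\frac{dt}t\Big).
\]
Since $\tr P_{1/n}\ge n/e$, we have $t_1\ge r_1\ge1/n$ and $t_{J+1}\ge n^4$. The
integral beyond $t_{J+1}$ thus has norm $O(ne^{-n^2})$. For $0\le q\le Q$,
Lemma~\ref{lem:filters} now gives
$\|L^q(F-I)\beta\|_p\lesssim J\eta^2\|L^q\beta\|_p$. As $J\eta^2\lesssim c_1$, we
can make the factor at most $1/2$. Then $F$ is positive definite, and the binomial
series gives
\begin{equation}\label{eq:F}
\|L^qF^{-1/2}\beta\|_p\le2\|L^q\beta\|_p,\qquad0\le q\le Q .
\end{equation}

\noindent{\bf Part (a).}
We have $AA^\top=\chi^2-\Xi$, where $\Xi=\chi F^{-1/2}HF^{-1/2}\chi$. Integrating
the first bound of Lemma~\ref{lem:filters} gives
$\|H\beta\|_p\lesssim t_1^q\|L^q\beta\|_p$ for $q\ge1/Q$. The matrix $\chi$ is
bounded on $\ell_p$ and commutes with $L$, so by \eqref{eq:F},
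\begin{equation}\label{eq:Xi}
\|\Xi\beta\|_p\lesssim t_1^q\|L^q\chi\beta\|_p\lesssim t_1^q\|L^q\beta\|_p,
\end{equation}
with constants independent of $c_2$. Also,
$I-\chi^2=(I+\chi)(I-R_\tau)^{Q-q}R_\tau^q(\tau L)^q$. These prove (a).

\smallskip\noindent{\bf Part (b).}
We have $(A^\top\beta)_{ju}=\sqrt{\eta/\pi_{ju}}\,(K_{t_j}f)_u$ with
$f=\Gamma_{t_j}F^{-1/2}\chi\beta$. Apply \eqref{eq:mz}, Lemma~\ref{lem:filters}
and \eqref{eq:F}. The argument also covers $q=0$.

\smallskip\noindent{\bf Part (c).}
The vector $\bar d_j$ is the image of $d_{r_j}$ under a doubly stochastic matrix.
By convexity,
\[
\sum_{u:\,\pi_{ju}>2\Lambda'a}\pi_{ju}\le2\Lambda'\sum_u(\bar d_j(u)-a)_+
\le2\Lambda'\sum_v(d_{r_j}(v)-a)_+\le2\Lambda'\df_{r_j}(a).
\]
For each $j$, at most $n$ nonempty sets arise on the left as $a$ varies. By
Chernoff's bound, the number of sampled nodes in each is at most six times its
mean plus $6\log n$, except with probability $n^{-4}$. A union bound gives (c).

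\smallskip\noindent{\bf Part (d).}
Since $\Xi\succeq0$ and $0\preceq\chi\preceq I$, we have $\|A\|_{2\to2}\le1$.
Column $i$ of $A$ has $\ell_1$ norm $O(\omega_i)$. Part (b) with $q=0$ and $p=1$
gives $\|A^\top f\|_\omega\lesssim J\|f\|_1$, the constant column contributing
$O(\|f\|_1)$. Taking $f=\one$ in \eqref{eq:mz} gives
$\sum_i\omega_i^2\le(2J+1)n$.

Next, $|x/(1+x)|\le1$ on the closed right half-plane and at infinity. So
$1-(x/(1+x))^Q$ never equals $\pm\sqrt{-1}$ there. By \eqref{eq:rational},
$\|(I+\chi^2)^{-1}\|_{1\to1}\lesssim1$ and $\|\tau L\chi\|_{1\to1}\lesssim1$. The
first inequality in \eqref{eq:Xi}, with $q=p=1$, now gives
$\|\Xi\|_{1\to1}\lesssim t_1/\tau=c_2$. For small $c_2$, a Neumann series yields
$\|(I+AA^\top)^{-1}\|_{1\to1}\lesssim1$.

We may therefore take $\kappa\asymp J$. Part (c) with $a=0$ gives
$N\lesssim J(\Lambda'n/\Theta+\log n)\lesssim n/\log^{39}n$. This suffices,
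because $\kappa^{18}\log^2n\asymp\log^{38}n$.

\subsection{Proof of Theorem \ref{thm:fast}}

For $t\le n^{O(1)}$, the vectors $R_tx$ and $P_tx$ can be computed to error
$n^{-c'}\|x\|_2$, for any fixed $c'$, in $m(\log n)^{O(1)}$ operations and with
polynomially small failure probability \cite{st,osv}. All our scales are
polynomially bounded, since $\tr P_{r_1/2}\ge2$ forces $r_1\lesssim n^2\log n$.

As in \cite{ss}, the row norms of a matrix can be estimated within a factor
$1\pm0.01$ by applying it to $O(\log n)$ Gaussian vectors. This estimates
$d_r(v)=\|P_{r/2}e_v\|_2^2$ for all $v$ at once. A search over dyadic $r$ then
finds $r_1$, and $h$ further multiplications per scale give the $\pi_{ju}$. The
factors of two in Section~\ref{sec:basis} absorb the estimation errors.

Now $A_0$ and $A_0^\top$ can be applied quickly. To apply $H$, write it as
$\int_{-\infty}^{\log t_1}g(e^sL)^2\,ds$. Dropping $s<-c''\log n$ costs a
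polynomially small error. The integrand is analytic and bounded in spectral norm
on $|\mathrm{Im}\,s|\le1$, so Gaussian quadrature with $O(\log n)$ points on each
unit interval has polynomially small error. Hence $F$ can be applied quickly.
Since $\|F-I\|_{2\to2}\le1/2$, so can $F^{-1/2}$, by $O(\log n)$ terms of its
series, and therefore so can $A$ and $A^\top$.

The row norms needed to select $\Omega$ are estimated as above, again with a
factor of two to spare. The matrix $M^{-1}$ is applied by a Neumann series, as
$\|I-M\|_{2\to2}\le3/4$. The maps $B$ and $O$ take linear time. The series are
nested to bounded depth and all matrices have polynomially bounded norm, so
polynomial accuracy in each call suffices. The frame needs only $\Psi_t$ and
$F_0^{-1/2}$, and $\|F_0-I\|_{2\to2}\le1/2$ is shown in
Appendix~\ref{app:upper}.

\subsection{Proof of Theorem \ref{thm:lower}}

The class contains the line spanned by $\one$, so $n\cR\ge1$. Fix $t,a>0$ and let
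$t'=t/\log(2n)$. For each $v$ with $d_t(v)>a$, put $x_v=R_{t'}^QP_{t/2}e_v$.
Eigenvalues above $1/t'$ contribute at most $1/(2n)\le d_t(v)/2$ to $d_t(v)$.
Hence $\|x_v\|_2^2\ge4^{-Q}d_t(v)/2$. Since
$(t'L)^qR_{t'}^Q=(I-R_{t'})^qR_{t'}^{Q-q}$, the unit vectors $z_v=x_v/\|x_v\|_2$
satisfy
\[
\|L^qz_v\|_1\lesssim(t')^{-q}a^{-1/2},\qquad\|L^qz_v\|_2\lesssim(t')^{-q}.
\]

We select some of these by an elementary form of restricted invertibility
\cite{bt}. As $\sum_vx_vx_v^\top\preceq I$, every orthogonal projection $\Pi$
satisfies $\sum_v\|\Pi x_v\|_2^2\le\mathrm{rank}(\Pi)$. So for any integer
$1\le j\le4^{-Q-1}\df_t(a)$, we can greedily choose $z_1,\ldots,z_j$ among the
$z_v$, each at distance at least $2^{-1/2}$ from the span of its predecessors.

Let $\beta=\sum_i\theta_iz_i$, with $\theta$ uniform on $[-1,1]^j$. Condition on
the event that $\|L^q\beta\|_2^2$ is at most twice its mean, which has probability
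at least $1/2$. By H\"older's inequality,
\[
\|L^q\beta\|_p^p\le\|L^q\beta\|_1^{2-p}\,\|L^q\beta\|_2^{2p-2}
\lesssim j\,(t')^{-qp}a^{-(1-p/2)} .
\]
This prior is thus supported in $\cS_{q,p}(C)$, provided that $j$ is at most a
small constant times $(C(t')^q)^pa^{1-p/2}$.

On the span of the $z_i$, the prior is uniform on a set of volume at least
$2^{j/2-1}\ge2^{-j/2}$, and $\E\|\beta\|_2^2\le j$. The capacity bound for the
Gaussian channel gives $I(\beta;y)\le(j/2)\log2$. The differential entropy of
$\beta$ given $y$ is therefore at least $-j\log2$. Gaussians maximize entropy at a
given second moment, so every estimator has $\E\|\hbeta-\beta\|_2^2\ge j/(8\pi e)$.
Take the largest admissible $j$, or use $n\cR\ge1$ if there is none. Then take
the supremum over $t$ and $a$.

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Let $\beta\in\cS_{q,p}(C)$. For each $t$, let $a_t$ be the smallest $a\ge0$ with
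$\df_t(a)\le\cM$. It exists by right continuity. Letting $a\uparrow a_t$ in the
definition of $\cM$ shows that
\begin{equation}\label{eq:balance}
\df_t(a_t)\le\cM,\qquad\text{and either }a_t=0\text{ or }
(Ct^q)^pa_t^{1-p/2}\le\cM .
\end{equation}

\noindent{\bf The frame.}
By Lemma~\ref{lem:filters}, $\|\Psi_t\|_{p\to p}\lesssim tn$, so scales below
$n^{-4}$ contribute negligibly to $\int\Psi_t^2\,dt/t$. So do scales above $n^4$.
The same lemma then gives $\|F_0-I\|_{p\to p}\lesssim\eta\log n=c_1$. For small
$c_1$ this norm is at most $1/2$, and $\|F_0^{-1/2}\|_{p\to p}\le2$.

The frame vector at $(t,v)$ has squared norm
$\lesssim\eta\|P_te_v\|_2^2\le\eta\,d_t(v)$. The vector $f=F_0^{-1/2}\Psi_t\beta$
has $\|f\|_p\lesssim Ct^q$. Scale $t$ thus contributes to the sum in
\eqref{eq:oracle} at most a constant times
\[
\eta\sum_v\min\{d_t(v),f_v^2\}
\le\eta\Big(\df_t(a_t)+\sum_{v:\,d_t(v)\le a_t}a_t^{1-p/2}|f_v|^p\Big)
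\lesssim\eta\cM .
\]
There are $O(\eta^{-1}\log n)$ scales, which proves the first bound.

\smallskip\noindent{\bf The basis.}
Let $\cI(\theta)=\sum_l\min\{1,\theta_l^2\}$. Then $\cI(\theta)\le\|\theta\|_p^p$
and $\cI(\theta+\theta')\le2\cI(\theta)+2\cI(\theta')$. By \eqref{eq:oracle}, it
suffices to show that both terms in \eqref{eq:split} have
$\cI\lesssim(\log n)^{45+6q}\cM$.

Consider the coordinates of $A^\top\beta$ at level $j$, and let $a=a_{r_j}$. By
Lemma~\ref{lem:A}(c), $O(\Lambda'\cM)$ of them have $\pi_{ju}>2\Lambda'a$. If
$a=0$ there are no others. If $a>0$, then by Lemma~\ref{lem:A}(b) and
\eqref{eq:balance}, the others satisfy
\[
\sum|(A^\top\beta)_{ju}|^p\lesssim(2\Lambda'a)^{1-p/2}(Ct_j^q)^p
\lesssim\Lambda'\delta^{-qp}\cM .
\]
Hence $\cI(A^\top\beta)\lesssim J\Lambda'\delta^{-qp}\cM\lesssim(\log n)^{6+6q}\cM$.

For the second term, let $r=r_1/2$. Lemmas \ref{lem:complete} and \ref{lem:A}(a)
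give
\[
\cI\big(T(I-AA^\top)\beta\big)\lesssim
\min\big\{n,\ (\log n)^{18p+3qp}(Cr^q)^p\big\}.
\]
By the choice of $r_1$, we have
$\df_r(1/(4\Theta))\ge\tr P_r-n/(4\Theta)\ge n/(4\Theta)$. Therefore
\[
\cM\gtrsim\min\big\{n/\Theta,\ \Theta^{-(1-p/2)}(Cr^q)^p\big\}.
\]
Since $18p+45(1-p/2)\le45$, the ratio of these two bounds is
$O((\log n)^{45+6q})$.

\subsection{Proof of Lemma \ref{lem:zero}}

We use the following form of R\"acke's theorem \cite{racke,rst}. There is a
laminar family of nonempty proper subsets of $V$, with each node in $O(\log n)$ of
them, that has this property: if $b\perp\one$ and $|b^\top\one_S|\le\|D\one_S\|_1$
for all $S$ in the family, then $b=D^\top\phi$ for a flow with
$\|\phi\|_\infty\le\alpha=O(\log^4n)$. By linear programming duality, each
$\beta\in\cT_0(C)$ can be written as
\[
\beta=c\one+\sum_Sx_S\one_S,\qquad\sum_S|x_S|\,\|D\one_S\|_1\le\alpha C .
\]
Order the nodes so that every $S$ is an interval, and let $W$ be the Haar basis
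given by balanced bisection. Then $W^\top\one_S$ has $O(\log n)$ nonzero entries,
so its $\ell_1$ norm is $O(\sqrt{|S|\log n})$.

Sort the ratios $\sqrt{|S|}/\|D\one_S\|_1$ as $\tau_1\ge\tau_2\ge\cdots$, padded
with zeros. Let $j$ be the largest index with $C\tau_j\ge j$, or $0$ if there is
none. The constant and the first $j$ sets affect $O((j+1)\log n)$ coefficients.
The other coefficients have $\ell_1$ norm $O(\alpha C\tau_{j+1}\sqrt{\log n})$,
and $C\tau_{j+1}<j+1$. So $\cI(W^\top\beta)\lesssim(j+1)\log^{4.5}n$.

Among the first $j$ sets, some $j'\gtrsim j/\log n$ are disjoint. The cube of
signals $\sum_S\theta_S\one_S/\sqrt{|S|}$ over these sets, with $|\theta_S|\le1$,
has total variation at most $j/\tau_j\le C$. Hence
$n\cR(\cT_0(C))\gtrsim\max\{1,j'\}$, and \eqref{eq:oracle} completes the proof.

\subsection{Proof of Theorem \ref{thm:even}}

Notation in this subsection is local. Let $q=k/2$. Let $\zeta\to\infty$ through
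powers of two, and put
\[
d=\zeta-1,\quad N=\zeta^2,\quad\ell=\zeta^3,\quad h=\zeta^8,\quad
\nu=\zeta^{51},\quad\mu=\zeta^{57}.
\]
The dual of the double-error-correcting BCH code gives a matrix
$X\in\{\pm1\}^{N\times d}$ in which a uniformly random row has four-wise
independent uniform entries \cite{abi}.

\smallskip\noindent{\bf The graph.}
First form a template $H$. It has $2d$ {\it reservoirs} $r_{j,\pm}$, which form a
clique, and $N$ {\it sources} $s_i$. Source $s_i$ is joined to $r_{j,X_{ij}}$ for
each $j$. To obtain $G$, make these replacements.
\begin{itemize}
\item Each reservoir becomes a cubic expander on $\mu$ nodes, and each source
$s_i$ becomes a cubic expander $S_i$ on $\nu$ nodes. We call these {\it blocks}.
\item Each source edge becomes one path of length $\ell$. Each clique edge becomes
$h$ paths of length $h\ell$. All path endpoints are distinct.
\end{itemize}
The maximum degree is four and $n\asymp\zeta^{58}$. The paths contain
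$O(\zeta^{21})$ nodes, and $n'=O(\zeta^{53})$ nodes lie outside the reservoirs. If
$z_a$ is the mean of $f$ on block $a$, expansion gives
\begin{equation}\label{eq:expand}
\sum_a\sum_{v\in\text{block }a}|f_v-z_a|^p\lesssim\|Df\|_p^p,\qquad p=1,2 .
\end{equation}
Set $\gamma=2d+\frac N2(1-\frac1d)\asymp\zeta^2$ and
$T=\ell\mu/\gamma\asymp\zeta^{58}$.

\smallskip\noindent{\bf Step 1: $\|L^\dag\|_{2\to2}\lesssim T$.}
Let $\|Df\|_2=1$. By \eqref{eq:expand} and Cauchy--Schwarz along paths, the sum of
$(z_r-z_s)^2$ over source edges is $O(\ell)$. Each source contributes at least
$d^{-1}\sum(z_r-z_{r'})^2$, summed over pairs of its neighbors. Two reservoirs
with different indices $j$ share $N/4$ sources, and the graph of such pairs has
spectral gap $2d-2$. Hence $\sum_r(z_r-\bar z)^2\lesssim\ell/N$, where $\bar z$ is
the average over reservoirs. It follows that $(f_v-\bar z)^2$ is $O(\ell)$ on
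sources and $O(h\ell)$ on paths. So
\[
\|f-\bar z\one\|_2^2\lesssim\mu\ell/N+1+N\nu\ell+\zeta^{21}h\ell\lesssim T .
\]

\noindent{\bf Step 2: the potential of a source.}
For a function $z$ on $H$, let $\tilde z\in\R^n$ equal $z_a$ on block $a$ and be
linear along paths. Let $b(z)$ spread the charge $(L_Hz)_a$ uniformly over block
$a$, and vanish elsewhere. The vector $\ell L\tilde z$ is supported on path
endpoints, has block sums $L_Hz$, and has squared norm at most $2z^\top L_Hz$. So
$e=\ell L\tilde z-b(z)$ is supported on blocks, sums to zero on each, and obeys
the same norm bound. By \eqref{eq:expand}, $e^\top f\lesssim\|e\|_2\|Df\|_2$ for
all $f$. Taking $f=L^\dag e$ gives $\|DL^\dag e\|_2\lesssim\|e\|_2$. Step 1 then
yields
\begin{equation}\label{eq:transfer}
\|L^\dag b(z)-\ell(I-\Pi_0)\tilde z\|_2\lesssim\sqrt{T\,z^\top L_Hz}.
\end{equation}

Let $x_i\in\R^n$ equal $\pm X_{ij}$ on block $r_{j,\pm}$ and zero outside the
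reservoirs. Then $x_i\perp\one$ and $\|x_i\|_2^2=2d\mu$. Define $z$ by
$z(r_{j,\pm})=\pm X_{ij}$ and $z(s_{i'})=d^{-1}\sum_jX_{ij}X_{i'j}$. By pairwise
independence, $L_Hz$ equals $\gamma z$ on reservoirs and zero on sources. Thus
$b(z)=\gamma x_i/\mu$ and $z^\top L_Hz=2d\gamma$. Also
$\|\tilde z-x_i\|_2\le\sqrt{n'}$. By \eqref{eq:transfer},
\begin{equation}\label{eq:eig}
\|L^\dag x_i-Tx_i\|_2\lesssim T\big(\sqrt{n'}+\ell^{-1/2}\|x_i\|_2\big)
=o(T\|x_i\|_2).
\end{equation}

Next take $z'=e_{s_i}/d+z/(2d\gamma)$. Then
$L_Hz'=e_{s_i}-(2d)^{-1}\sum_re_r$ and $z'^\top L_Hz'\le2/d$. The vector
$\ell\tilde z'$ equals $Tx_i/(2d\mu)$ on reservoirs, and is at most $2\ell/d$ in
magnitude elsewhere. Up to a constant vector, $b(z')$ differs from
$\one_{S_i}/\nu$ by a vector of norm $\sqrt{n'}/(2d\mu)$. Hence
\[
\Big\|\frac{L^\dag\one_{S_i}}\nu-\frac{Tx_i}{2d\mu}\Big\|_2
\lesssim\sqrt{\frac Td}+\frac{\ell\sqrt{n'}}d+\frac{T\sqrt{n'}}{d\mu}
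\lesssim\zeta^{28.5},
\qquad\text{while}\quad\Big\|\frac{Tx_i}{2d\mu}\Big\|_2\asymp\zeta^{29}.
\]
Apply $L^\dag$ another $q-1$ times, using \eqref{eq:eig} and Step 1. Uniformly in
$i$,
\begin{equation}\label{eq:atom}
\Big\|\frac{(L^\dag)^q\one_{S_i}}d-M\frac{x_i}{\|x_i\|_2}\Big\|_2=o(M),\qquad
M=\frac{\nu T^q}{d\sqrt{2d\mu}}\asymp\zeta^{21}T^q .
\end{equation}
We take $C=\sqrt d/M$.

\smallskip\noindent{\bf Step 3: the risk of GTF.}
Let $\|Df\|_1\le1$. Subtract a constant so that one reservoir has mean zero; then
$\|f\|_\infty\le1$. By \eqref{eq:expand}, the sum of $|z_a-z_{a'}|$ over all paths
is $O(1)$, where $a,a'$ are the blocks that a path joins. Hence
$\sum_r|z_r|\lesssim1/h$ and $d\sum_i|z_{s_i}|\lesssim1+N/h\lesssim1$. After the
block means are removed, what remains of $f$ has $\ell_1$ norm $O(\zeta^{21})$.
Thus $(L^\dag)^qf$ is a combination, with coefficients of total magnitude $O(1)$,
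of the at most $2n$ vectors
\[
(L^\dag)^q\one_{S_i}/d,\qquad(L^\dag)^q\one_{\text{block }r}/h,\qquad
\zeta^{21}(L^\dag)^qe_v .
\]
Each has norm $O(M)$, by \eqref{eq:atom} and Step 1. Apply this to $f=L^q\beta$.
If $\lambda$ is a large constant times $M\sqrt{\log n}$, then with probability at
least $1-n^{-2}$,
\[
\epsilon^\top\beta\le\lambda\|\Delta^{(k+1)}\beta\|_1
\qquad\text{for all }\beta\perp\one .
\]
We finish as in \cite[Theorem 3]{wsst}. Optimality of the GTF estimate gives
\[
\|\hbeta-\beta_0\|_2^2\le2\epsilon^\top(\hbeta-\beta_0)
+2\lambda\|\Delta^{(k+1)}\beta_0\|_1-2\lambda\|\Delta^{(k+1)}\hbeta\|_1,
\]
and $\Pi_0\hbeta=\Pi_0y$. On the event above, the loss is therefore at most
$2\|\Pi_0\epsilon\|_2^2+4\lambda C$. It is always at most
$4\|\epsilon\|_2^2+4\lambda C$. So its mean is
$O(1+\lambda C)=O(\sqrt{d\log n})$.

\smallskip\noindent{\bf Step 4: the risk of wavelet shrinkage.}
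Since $\|D\one_{S_i}\|_1=d$, the signals $\beta_i=(C/d)(L^\dag)^q\one_{S_i}$ lie
in $\cT_k(C)$. By \eqref{eq:atom}, $\|\beta_i-u_i\|_2=o(\sqrt d)$, where
$u_i=\sum_jX_{ij}\phi_j$ and $\phi_j$ equals $\pm(2\mu)^{-1/2}$ on block
$r_{j,\pm}$ and zero elsewhere. The $\phi_j$ are orthonormal; let $\Pi$ project
onto their span. Draw $i$ uniformly. For a Parseval frame $\{w_l\}$, put
$\theta_l=w_l^\top u_i$, $s_l=\|w_l\|_2$ and $v_l=\|\Pi w_l\|_2^2\le s_l^2$.
Four-wise independence gives $\E\theta_l^2=v_l$ and $\E\theta_l^4\le3v_l^2$. Hence
\begin{equation}\label{eq:moments}
\sum_lv_l=d,\qquad\E\big[\theta_l^2\,1\{|\theta_l|>3s_l\}\big]\le v_l/3 .
\end{equation}
Below, $\Phi$ is the standard normal distribution function.

{\it Type (i).} A coefficient with true value $x$ is observed with the wrong sign
with probability $\Phi(-|x|)$, and the squared error is then at least $x^2$. Its
risk is thus at least $\Phi(-6)\vartheta(x)^2$, where
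$\vartheta(x)=\min\{|x|,(6-|x|)_+\}$. By \eqref{eq:moments},
$\E\sum_l\vartheta(\theta_l)^2\ge2d/3$. Since $\vartheta$ is $1$-Lipschitz,
$\E\sum_l\vartheta(w_l^\top\beta_i)^2\ge(2/3-o(1))d$, as required.

{\it Type (ii).} The estimator is $1$-Lipschitz in $y$, so we may replace
$\beta_i$ by $u_i$. Let $d_1$ be the sum of $v_l$ over those $l$ with
$\lambda_l\le6s_l$, and let $p_0=2\Phi(-6)$. By Stein's identity,
\[
\E\,\hbeta^\top\Pi\epsilon=\sum_lv_l\,\P(|w_l^\top y|>\lambda_l)\ge p_0d_1 .
\]
Let $m_l(x)$ be the mean of the $l$th thresholded coefficient when its true value
is $x$. This function is odd, and $m_l'(x)=\P(|x+w_l^\top\epsilon|>\lambda_l)\le1$.
So $\E\,\theta_lm_l(\theta_l)\le v_l$. If $\lambda_l>6s_l$, then
$m_l'\le2\Phi(-3)\le1/6$ on $[-3s_l,3s_l]$, and \eqref{eq:moments} improves the
bound to $v_l/2$. Hence $\E\,\hbeta^\top u_i\le(d+d_1)/2$, and
\[
\E\,(u_i-\hbeta)^\top(u_i-\Pi\epsilon/p_0)\ge d-\frac{d+d_1}2+d_1\ge\frac d2 .
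\]
Since $\E\|u_i-\Pi\epsilon/p_0\|_2^2=d(1+p_0^{-2})$, the Cauchy--Schwarz
inequality gives $\E\|\hbeta-u_i\|_2^2\gtrsim d$.

The ratio of the risks is at least a constant times
$\sqrt{d/\log n}\asymp n^{1/116}/\sqrt{\log n}$, which completes the proof.

\end{document}
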